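# Observability from pinwheel measurements in a network of orientation sensitive neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annabi, Pomet, Prandi and Sacchelli showed that the mean potential of a three-dimensional neural field model of the visual cortex determines its state, provided the background input is positive and the stimulus changes orientation. We ask whether this survives when $N$ such hypercolumns are joined by reciprocal lateral connections and the mean of each is recorded. For sufficiently positive backgrounds and strong stimuli that keep turning, it survives for all weights on a connected graph if and only if the graph is a path. On a path, $N$ half-turns of the response of an end hypercolumn determine the state, and this number is optimal. A persistently rotating stimulus common to all hypercolumns of a path also yields a Lipschitz estimate, at any contrast. On every other connected graph, with weak coupling $\varepsilon$, the critical duration of a turn is of order $\log(1/\varepsilon)$: faster responses are determined, while suitable local inputs keep slower ones ambiguous forever. Finally, on periodic square lattices with global inhibition and high gain, a slow, weak, uniformly rotating grating can leave a continuum of solutions that no observer separates.

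## 1 Introduction

Cortical recordings usually average over many neurons with different tuning. In the primary visual cortex V1, such an average discards orientation, which is the feature one would most like to estimate. Whether the dynamics restores this information is a question of observability.

Annabi, Pomet, Prandi and Sacchelli [1] answered it for the model of [3], a variant of the ring model [2]. Its state consists of a mean potential and a planar vector encoding the orientation response. With a positive background input, the mean determines this vector exactly when the stimulus changes direction [1, Proposition 3.4]. They also noted that the mean can be read by one electrode at the centre of a pinwheel [1, Remark 2.3].

The cortex has many pinwheels, and it is commonly modelled as a network of hypercolumns with weak lateral connections [4]. This suggests the following question.

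> *If each hypercolumn follows the model of [1] and has an electrode at its pinwheel, does a turning stimulus still reveal the state?*

There is still one measurement for each copy of the model, so one might expect a positive answer, at least for weak coupling. We show that the answer depends on the graph. Two solutions with the same output differ by a pattern of planar vectors that solves a homogeneous linear equation. In an isolated hypercolumn this difference has a fixed direction, and a turning response exposes it. At the end of a chain it can turn, but only by a bounded amount. Once a weakly coupled network has a cycle or a branch point, it can follow the stimulus forever.

Observers for coupled neural fields were obtained in [5], assuming that one population is measured entirely and that the other is strongly dissipative. We make neither assumption. Our problem reduces to recovering complex amplitudes from their moduli along an evolution, and the closest results concern Schrödinger equations. Jaming and Mayeli [6] treat a fixed real symmetric matrix on a finite graph by spectral methods. Pineau, Ramos and Taylor [10] prove uniqueness in dimension one and give counterexamples in higher dimensions. They also use the fact that equal moduli make two nonlinear solutions satisfy the same linear equation. Our evolution is forced, dissipative and has unknown time-dependent gains, and it calls for other tools. For chains we use the oscillation theory of tridiagonal systems due to Schwarz [11] and Smillie [12]; see [8]. For other graphs we borrow the idea of cyclic pursuit (see, e.g., [9]) and extend it to branching trees. To our knowledge, the question above has not been studied before.

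Section 2 introduces the network and Section 3 states the results. Section 4 contains the reduction to a linear problem. Chains are treated in Section 5 and general networks in Section 6. Section 7 gives the explicit example on the square lattice.

## 2 Modelisation

### 2.1 A network of hypercolumns

We identify $\mathbb R^2$ with $\mathbb C$, and write $a\cdot b$ for the real scalar product and $a\wedge b$ for the determinant. A neuron with selectivity $r\ge0$ and preferred orientation $\theta\in[-\pi/2,\pi/2)$ is labelled by $\xi=re^{2i\theta}$. Brackets $\langle\cdot\rangle$ denote the average against $P(dr)\,d\theta/\pi$, where $P$ is a compactly supported probability measure on $[0,\infty)$ other than the Dirac mass at $0$.

The potential in hypercolumn $k\in\{1,\dots,N\}$ satisfies
$$
\partial_tV_k(\xi,t)=-V_k(\xi,t)+\sum_l\big\langle (W^0_{kl}+W_{kl}\,\xi\cdot\xi')\,\sigma(V_l(\xi',t))\big\rangle+c_k(t)+I_k(t)\cdot\xi ,
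$$
where the average is over $\xi'$. We call $c_k\in\mathbb R$ the *background* and $I_k\in\mathbb C$ the *stimulus*. The following assumptions are in force throughout.

**Assumption 2.1.** The function $\sigma$ is smooth and odd, $\sigma'>0$, $\sigma(\pm\infty)=\pm1$, and $x\sigma''(x)<0$ for $x\ne0$.

**Assumption 2.2.** We have
$$W^0=J_0\,\mathrm{Id}+\varepsilon K^0,\qquad W=J_1\,\mathrm{Id}+\varepsilon K,$$
where $J_0\neq0$, $J_1>0$, $\varepsilon>0$, and $K^0,K$ are real with zero diagonal. The matrix $W^0$ is invertible. For $k\ne l$, either $K_{kl}K_{lk}>0$ or $K_{kl}=K_{lk}=0$. The pairs of the first kind are the edges of a connected graph $G$.

The parameter $\varepsilon$ is not small unless we say so.

### 2.2 Main model of study

The part of $V_k$ orthogonal to the affine functions of $\xi$ decays like $e^{-t}$. As in [1], we set it to zero and write $V_k=y_k+b_k\cdot\xi$. Then $y_k$ is both the mean of $V_k$ and its value at the pinwheel $\xi=0$. We call $b_k\in\mathbb C$ the *response*. Set
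$$
\Gamma(y,\rho)=\langle\sigma(y+\rho r\cos2\theta)\rangle,\qquad
\gamma(y,\rho)=\langle r^2\sin^2(2\theta)\,\sigma'(y+\rho r\cos2\theta)\rangle,\qquad \bar\gamma=\gamma(0,0).
$$
Rotation invariance and an integration by parts give $\langle\xi\,\sigma(y+b\cdot\xi)\rangle=\gamma(y,|b|)\,b$. Hence the state $v=(y,b)\in\mathbb R^N\times\mathbb C^N$ satisfies
$$
\begin{aligned}
\dot y_k&=-y_k+\sum_lW^0_{kl}\,\Gamma(y_l,|b_l|)+c_k(t),\\
\dot b_k&=-b_k+\sum_lW_{kl}\,\gamma(y_l,|b_l|)\,b_l+I_k(t),
\end{aligned}\tag{1}
$$
and the output is $y$. For $N=1$ this is the system of [1]. The nonlinear terms are smooth, bounded and globally Lipschitz in $v$, with $|\Gamma|\le1$ and $|\gamma(y,|b|)b|\le\langle r\rangle$. Bounded inputs therefore produce bounded solutions on $[0,\infty)$.

An input is *admissible* if it is continuous and bounded and if, for some $c>0$,
$$
c_k(t)\ge c+\varepsilon\sum_l|K^0_{kl}|\qquad\text{for all }k,t. \tag{2}
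$$
For $N=1$ this is the positivity condition of [1].

**Notation.** All time intervals have positive length. A solution is *determined on* an interval if no other solution with the same input has the same output there.

A continuous complex function *turns by* $\Theta$ on a compact interval if it does not vanish there and the range of a continuous argument has length at least $\Theta$. A turn of $b_k$ by $\pi$, or *half-turn*, rotates the encoded orientation by $90^\circ$.

A stimulus $I_k$ is *dominant* if it is $C^1$ and
$$
\inf_t|I_k|>\langle r\rangle\sum_l|W_{kl}|+\sup_t|\dot I_k| .
$$
In that case the equation for $b_k-I_k$ gives $|b_k-I_k|<|I_k|$ for large $t$. The argument of the response then stays within $\pi/2$ of that of the stimulus.

## 3 Statement of the results

### 3.1 Observability of chains

In this subsection $G$ is the path $1-2-\cdots-N$, with arbitrary weights satisfying Assumption 2.2.

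**Theorem 3.1.**

1. *For every admissible input, a solution whose response $b_1$ turns by $N\pi$ on an interval is determined on that interval.*
2. *For every $\Theta<N\pi$, there are an admissible input and a solution that is not determined on some interval on which $b_1$ turns by $\Theta$. If $N\ge2$, one can also require $I_1\wedge\dot I_1>0$ throughout that interval.*

The condition involves only one end of the chain, and it places no restriction on the speed of rotation.

A weak stimulus need not make the response turn. The next theorem covers this case when all hypercolumns receive the same stimulus $I$. We require that, for some $\mu,T_0>0$,
$$
\max_{s\in[t,t+T_0]}e\cdot I(s)\ge\mu\qquad\text{for all }t\ge0\text{ and all unit vectors }e. \tag{3}
$$
This follows from the excitation hypothesis of [1, Assumption 3.7]. Indeed, if $I$ and $\dot I$ are bounded and $|I\wedge\dot I|$ is bounded away from zero, then so are $|I|$ and $|\frac d{dt}\arg I|$.

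**Theorem 3.2.** *Fix $c,\mu,T_0,M,R>0$. There exist $T,C>0$ with the following property. Suppose that $I_1=\dots=I_N=I$, that $I$ and the $c_k$ are bounded by $M$ and $M$-Lipschitz, and that (2) and (3) hold. Then any two solutions with $|v(0)|,|\tilde v(0)|\le R$ satisfy*
$$
\sup_{[t,t+T]}|v-\tilde v|\le C\int_t^{t+T}|y-\tilde y|\,ds\qquad\text{for all }t\ge0 .
$$

The estimate also holds for solutions crossing the singular sets $\{y_k=0\}$ and $\{b_k=0\}$ identified in [1]. It gives a robust estimator. Among the solutions starting in the ball of radius $R$, choose one that best fits the measured output in $L^1(t,t+T)$. Its error on this window is at most $2C$ times the $L^1$ norm of the measurement noise.

### 3.2 General networks

**Theorem 3.3.**

1. *Let $G$ be any connected graph, put $\ell=\varepsilon\bar\gamma\max_k\sum_l|K_{kl}|$, and suppose that*
$$\ell\,T\,e^{(J_1\bar\gamma+\ell)T}<1. \tag{4}$$
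*For every admissible input, a solution whose responses all turn by $2\pi$ on a common interval of length $T$ is determined on that interval.*
2. *Suppose that $G$ is not a path. Fix $K^0$, $K$ and $E>0$. There exist $C,\varepsilon_0>0$ such that, for each $0<\varepsilon\le\varepsilon_0$, there are a smooth admissible input and two solutions $(y,b)$, $(y,\tilde b)$ with the same output on $[0,\infty)$ for which:*
   - *every $I_k$ is dominant and $|I_k|\ge E$;*
   - *$b_k(t)\ne\tilde b_k(t)$ for all $k$ and $t$;*
   - *each of $I_k,b_k,\tilde b_k$ has argument tending to $+\infty$, and turns by $2\pi$ on every interval of length $C\log(1/\varepsilon)$.*

For small $\varepsilon$, condition (4) holds with $T=C_0\log(1/\varepsilon)$ whenever $0<C_0<1/(J_1\bar\gamma)$. The two parts therefore match up to a constant factor.

Since a dominant stimulus entrains the response, Theorems 3.1(1) and 3.3(2) answer the question of the introduction.

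**Corollary 3.4.** *For a connected graph $G$, the following are equivalent.*

1. *For all weights with graph $G$, and every admissible input whose stimuli are all dominant with arguments tending to $+\infty$, every solution is determined on $[0,\infty)$.*
2. *$G$ is a path.*

In the construction behind Theorem 3.3(2), the stimuli differ between hypercolumns and $b-\tilde b$ tends to zero. On a square lattice both features can be removed, at the price of a slow and weak stimulus.

**Proposition 3.5.** *Assume $J_0<0$ and $J_1\bar\gamma>1$. Let $K^0=K$ be the adjacency matrix of the periodic square lattice $(\mathbb Z/n\mathbb Z)^2$, with $n$ a multiple of $10$. There exist $\kappa,\varepsilon_0>0$, independent of $n$, such that the following holds whenever*
$$0<\varepsilon\le\varepsilon_0,\qquad 0<\omega\le2\varepsilon/J_1,\qquad 0<E\le\kappa\varepsilon .$$
*For the common stimulus $Ee^{i\omega t}$ and suitable admissible constant backgrounds, taking at most three values, there is an $(n/5)$-dimensional torus of solutions with the same constant output. Any two of them stay at a constant positive distance. In particular, no observer converges for all solutions.*

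This input satisfies the hypotheses of [1] at every hypercolumn, and the input hypotheses of Theorem 3.2. Thus Theorem 3.2 does not extend to two-dimensional lattices. We do not classify all the graphs to which it extends.

## 4 Technical preliminaries

The first two lemmas adapt [1, Lemma 4.1 and Proposition 3.1] to the network.

**Lemma 4.1.** *We have $0<\gamma\le\bar\gamma$, and $\gamma(y,\rho)\to0$ as $y\to+\infty$ for each $\rho$. The function $\Gamma(y,\rho)$ has the sign of $y$. Moreover, $\partial_\rho\Gamma(y,\rho)\ne0$ when $y\ne0$ and $\rho>0$.*

*Proof.* The function $\sigma'$ is positive, even, integrable and strictly decreasing on $[0,\infty)$. This gives the claims on $\gamma$. Pair $\theta$ with $\theta+\pi/2$ and put $x=r|\cos2\theta|$. Then
$$
2\Gamma=\langle\sigma(y+\rho x)+\sigma(y-\rho x)\rangle,\qquad
2\partial_\rho\Gamma=\langle x\,[\sigma'(y+\rho x)-\sigma'(y-\rho x)]\rangle .
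$$
The first integrand has the sign of $y$. The second has the opposite sign when $\rho x>0$. ∎

To positive continuous *gains* $g_1(t),\dots,g_N(t)$ we associate the real matrix
$$
A(t)=-\mathrm{Id}+W\operatorname{diag}(g_1(t),\dots,g_N(t)).\tag{5}
$$
Along a solution of (1) we take $g_k=\gamma(y_k,|b_k|)$, so that $\dot b_k=(Ab)_k+I_k$.

**Lemma 4.2.** *For an admissible input, each $y_k$ vanishes at most once. If two solutions have the same output on an interval, then $|b_k|=|\tilde b_k|$ there. They thus have the same gains, and $d=b-\tilde b$ and $p=b+\tilde b$ satisfy*
$$
\dot d=Ad,\qquad \dot p_k=(Ap)_k+2I_k,\qquad d_k\cdot p_k=0 .\tag{6}
$$
*Moreover, for every unit vector $e$ and every time in the interval,*
$$
b_k=|b_k|\,e\quad\Longrightarrow\quad e\cdot d_k\ge0,\ \text{ with equality only if }d_k=0.\tag{7}
$$

*Proof.* At a zero of $y_k$ we have $\Gamma(y_k,|b_k|)=0$, so (2) gives $\dot y_k\ge c$. Hence there is at most one zero.

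Subtract the equations for $y$ and use the invertibility of $W^0$. This gives $\Gamma(y_k,|b_k|)=\Gamma(y_k,|\tilde b_k|)$ for each $k$. By Lemma 4.1, $|b_k|=|\tilde b_k|$ where $y_k\neq0$, and hence everywhere by continuity. Now (6) is immediate, and (7) is the Cauchy–Schwarz inequality. ∎

Since $A$ is real, the vector $e\cdot d=(e\cdot d_k)_k$ is a real solution of $\dot u=Au$ for every fixed $e\in\mathbb C$.

We use the following theorem of Schwarz [11]; see also [8, Theorem 5].

> Let $A(t)$ be a continuous $N\times N$ tridiagonal matrix with positive entries on the sub- and superdiagonal. Then the first component of a nonzero real solution of $\dot u=A(t)u$ has at most $N-1$ zeros.

**Lemma 4.3.** *Let $G$ be the path, let $A$ be of the form (5), and let $u$ be a real solution of $\dot u=Au$. Then $u=0$ in each of the following cases:*

1. *$u_1$ has $N$ distinct zeros;*
2. *$(-1)^ju_1(t_j)\ge0$ at some times $t_0<\dots<t_N$.*

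*Proof.* The entries $A_{k,k+1}$ and $A_{k+1,k}$ have the same constant sign. Changing the signs of some of $u_2,\dots,u_N$ makes them all positive, so the first case is Schwarz's theorem.

The second case is the classical alternation argument for Chebyshev systems [7]. Let $f_1,\dots,f_N$ be the first components of a basis of solutions. By the first case, $\det(f_i(s_j))$ does not vanish on the connected set $\{s_1<\dots<s_N\}$, so it has constant sign there. The matrix of the values of $u_1,f_1,\dots,f_N$ at $t_0,\dots,t_N$ is singular. Expanding its determinant gives
$$\sum_j(-1)^ju_1(t_j)D_j=0,$$
where the minors $D_j$ are nonzero and have the same sign. Hence every $u_1(t_j)$ is zero, and the first case applies. ∎

## 5 Chains of hypercolumns

### 5.1 The number of half-turns

*Proof of Theorem 3.1.* We start with Point 1. By the intermediate value theorem, there are a unit vector $e$ and times $t_0<\dots<t_N$ such that
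$$b_1(t_j)=(-1)^j|b_1(t_j)|\,e .$$
Take another solution with the same output, and let $d=b-\tilde b$. By (7), $(-1)^je\cdot d_1(t_j)\ge0$. Lemma 4.3(2) then gives $e\cdot d=0$. The equality case of (7) gives $d_1(t_j)=0$ for every $j$. Lemma 4.3(1), applied to $(ie)\cdot d$, shows that $d=0$.

We turn to Point 2. Fix $y_*>2\max_k\sum_l|W^0_{kl}|$ and put $A_*=-\mathrm{Id}+\gamma(y_*,0)W$. For solutions of $\dot z=A_*z$, the linear map
$$z(0)\mapsto\big(z_1(0),\dot z_1(0),\dots,z_1^{(N-1)}(0)\big)$$
is triangular with nonzero diagonal. For $h>0$, there is therefore a complex solution whose first component has the same Taylor polynomial of degree $N-1$ at $0$ as $(t/h-i)^{N-1}$. It satisfies $z(0)=O(h^{1-N})$ as $h\to0$. Taylor's formula gives, for every $S>0$,
$$
z_1(hs)\longrightarrow(s-i)^{N-1}\quad\text{in }C^1([-S,S]).
$$
The argument of $s-i$ has positive derivative and increases by $2\arctan S$ on $[-S,S]$. Fix $S$ large and then $h$ small. The function $(t/h-i)z_1(t)$ then turns by more than $\Theta$ on $\mathcal T=[-hS,hS]$. If $N\ge2$, we also have $z_1\wedge\dot z_1>0$ there.

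For $\eta>0$, let $z^\eta$ solve
$$
\dot z^\eta_k=-z^\eta_k+\sum_lW_{kl}\,\gamma\big(y_*,\eta\,|t/h-i|\,|z_l^\eta|\big)\,z^\eta_l,\qquad z^\eta(0)=z(0).
$$
As $\eta\to0$ we have $z^\eta\to z$ in $C^1(\mathcal T)$, so both properties persist for small $\eta$. Put
$$
y_k=y_*,\qquad b=\eta\,(t/h-i)\,z^\eta,\qquad \tilde b=\eta\,(t/h+i)\,z^\eta .
$$
Then $|b_k|=|\tilde b_k|$ and $b\neq\tilde b$. Both $(y,b)$ and $(y,\tilde b)$ solve (1) on $\mathcal T$ with
$$
I_k=\frac\eta h\,z_k^\eta,\qquad c_k=y_*-\sum_lW^0_{kl}\Gamma(y_*,|b_l|).
$$
The choice of $y_*$ ensures (2). It remains to translate time so that $\mathcal T$ starts at $0$, and to extend the input by its final value. ∎

### 5.2 A common stimulus

We first prove uniqueness for the linear system (6), with a uniform observation time. Interior components of $d$ may vanish identically, and Step 2 below deals with this possibility.

**Lemma 5.1.** *Let $G$ be the path, and fix $L\ge1$ and $\mu,T_0>0$. There is $T>0$ with the following property. Let (6) hold on $[0,T]$ with $I_k=I$ for all $k$. Suppose that $g_k$, $p_k$ and $I$ are bounded by $L$ and $L$-Lipschitz, that $g_k\ge1/L$, and that (3) holds on each subinterval of length $T_0$. Then $d=0$.*

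*Proof.* Suppose not. Then for each $n\ge2$ there is a counterexample with $T=nNT_0$.

*Step 1. Reduction to a difference of fixed direction.* Consider the $n$ functions $e^{i\pi j/n}\cdot d_1$, for $0\le j<n$. By Lemma 4.3, each vanishes identically or has at most $N-1$ zeros. Among the $nN$ consecutive intervals of length $T_0$, one therefore has none of these isolated zeros in its interior. On it, $d_1$ stays on a line through the origin or in a sector of opening $\pi/n$. In either case there is a unit vector $e$ with
$$|(ie)\cdot d_1|\le(\pi/n)|d_1|$$
on that interval.

Translate the interval to $[0,T_0]$ and normalize $|d(0)|=1$. By the Arzelà–Ascoli theorem, $e,g,I,p,d$ converge uniformly along a subsequence as $n\to\infty$. The limit satisfies (6) and (3) on $[0,T_0]$, with $d\ne0$ and $(ie)\cdot d_1=0$. By Lemma 4.3, $d=\psi e$, where $\psi$ is a nonzero real solution of $\dot\psi=A\psi$.

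*Step 2. The stimulus stays in a half-plane.* Put $q=e\cdot p$ and $f=e\cdot I$. Then
$$
\psi_kq_k=0,\qquad \dot q_k=(Aq)_k+2f .
$$
By (3), $f$ takes both positive and negative values. Since $\psi_1$ has finitely many zeros, $q_1=0$. If $N=1$, this gives $f=0$, a contradiction. If $N\ge2$, it gives
$$2f=-A_{12}q_2,$$
so $q_2$ takes both signs.

Let $\mathcal J$ be a connected component of $\{q_2\ne0\}$. On $\mathcal J$ we have $\psi_2=0$, and hence
$$A_{21}\psi_1+A_{23}\psi_3=0,$$
where the second term is absent if $N=2$. It follows that $N\ge3$ and that $\psi_3$ has finitely many zeros in $\mathcal J$. Thus $q_3=0$ on $\mathcal J$, and there
$$
\dot q_2=A_{22}q_2+2f=(A_{22}-A_{12})\,q_2 .
$$
So $q_2$ cannot tend to zero at an endpoint of $\mathcal J$. Therefore $\mathcal J=[0,T_0]$, which contradicts the change of sign of $q_2$. ∎

*Proof of Theorem 3.2.* All the solutions considered are bounded and Lipschitz on $[0,\infty)$, with common constants. Choose $L$ accordingly, and take $T$ from Lemma 5.1.

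Suppose that no constant $C$ works. After translating time, we obtain a sequence of inputs and of pairs $v^n,\tilde v^n$ on $[0,T]$ such that
$$
\delta_n:=\sup_{[0,T]}|v^n-\tilde v^n|>0,\qquad \frac1{\delta_n}\int_0^T|y^n-\tilde y^n|\,dt\to0 .
$$
Along a subsequence, the inputs and solutions converge uniformly, and the hypotheses on the input pass to the limit. The two limit solutions have the same output. By Lemmas 4.2 and 5.1 they coincide. Denote this solution by $(y,b)$.

The quotients $(v^n-\tilde v^n)/\delta_n$ are bounded and uniformly Lipschitz. A subsequence converges uniformly to a solution of the variational equation along $(y,b)$. This limit has supremum norm one and its first block is zero. We write it as $(0,d)$, with $d\neq0$.

Since $W^0$ is invertible, the first variational equation gives
$$\partial_\rho\Gamma(y_k,|b_k|)\;b_k\cdot d_k=0\qquad\text{wherever }b_k\ne0.$$
By Lemmas 4.1 and 4.2 and continuity, $b_k\cdot d_k=0$ everywhere. The derivative of $b_k\mapsto\gamma(y_k,|b_k|)b_k$ in a direction $d_k$ orthogonal to $b_k$ is $g_kd_k$, including at $b_k=0$. The second variational equation is therefore $\dot d=Ad$.

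Thus $d$ and $p=2b$ satisfy (6). Lemma 5.1 gives $d=0$, a contradiction. ∎

## 6 General networks

### 6.1 Fast rotation

*Proof of Theorem 3.3(1).* Translate the interval to $[0,T]$, and suppose that a different solution has the same output. Then $u=e^td$ is a nonzero solution of $\dot u=W\operatorname{diag}(g)\,u$. Choose $k$ maximizing $|u_k(0)|$, and multiply $u$ by a positive constant so that $e_*=u_k(0)$ is a unit vector. Grönwall's lemma gives $|u_l(t)|\le e^{(J_1\bar\gamma+\ell)t}$ for all $l$. Variation of constants in the $k$-th equation gives
$$
\Big|e^{-J_1\int_0^tg_k}\,u_k(t)-e_*\Big|\le\ell\,T\,e^{(J_1\bar\gamma+\ell)T}<1 .
$$
Hence $e_*\cdot d_k>0$ on $[0,T]$. But $b_k$ points along $-e_*$ at some time, and there (7) gives $e_*\cdot d_k\le0$. ∎

### 6.2 Pursuit on a graph

If the difference $d$ is much larger at a vertex $l$ than at a neighbour $k$, then $d_k$ turns towards $K_{kl}d_l$. The following game is an idealization of this effect.

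A *configuration* is a vector $\phi\in\mathbb R^N$. A *move*, in which $k$ *follows* $l$, increases $\phi_k$ to a value $\phi_k^+$ and leaves the other coordinates fixed. It must satisfy
$$
K_{kl}\sin(\phi_l-s)>0\qquad\text{for all }s\in[\phi_k,\phi_k^+].\tag{8}
$$
A *pursuit* is a finite sequence of moves that increases every coordinate by a positive multiple of $2\pi$.

**Lemma 6.1.** *If $G$ is not a path, a pursuit exists.*

*Proof.* On each edge put $\pi_{kl}=0$ if $K_{kl}>0$, and $\pi_{kl}=\pi$ otherwise. Then $\pi_{kl}=\pi_{lk}$. Call $\phi_l+\pi_{kl}-\phi_k$, taken modulo $2\pi$, the *lead* of $l$ over $k$. Condition (8) says that this lead stays in $(0,\pi)$.

Since $G$ is connected and is not a path, it contains a cycle or a vertex with three neighbours. We first construct a pursuit on these vertices.

*A cycle $1,\dots,n$, with $n\ge3$.* Choose $\beta\in\{\pi/n,2\pi/n\}$ such that $n\beta\equiv\sum_k\pi_{k,k+1}$ modulo $2\pi$, with indices taken cyclically. There is then a configuration in which every $k+1$ has lead $\beta$ over $k$. Advance $1,\dots,n$ in turn by $\pi/(2n)$, each following its successor. The leads stay within $\pi/(2n)$ of $\beta$, hence in $(0,\pi)$, and they return to $\beta$ at the end of the round. Repeating the round $4n$ times gives a pursuit.

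*A centre $0$ with neighbours $1,2,3$.* Replacing $\phi_j$ by $\phi_j+\pi_{0j}$, we may suppose that the three edges are positive. Start from $\phi_0=\pi/2$ and $\phi_j=2\pi j/3$ for $j=1,2,3$.

Suppose that each neighbour has advanced by either $0$ or $\pi/6$. The neighbours then cut the circle into arcs of length at most $5\pi/6$. Wherever the centre is, some neighbour has a lead in $(0,\pi)$ over it. By compactness, the centre can advance by any prescribed amount in finitely many moves.

For $j=1,2,3$ in turn, advance the centre to $2\pi j/3+\pi/2$, and then let $j$ follow it by $\pi/6$. Finally, advance the centre by $\pi/6$. Modulo $2\pi$, this round rotates the whole configuration by $\pi/6$. Twelve rounds form a pursuit.

*The remaining vertices.* Suppose that a pursuit has been built on some set of vertices, and let $k$ be a new vertex adjacent to a vertex $l$ of this set. Split the moves of $l$ into steps of size at most $\pi/4$. Place $k$ so that $l$ has lead $\pi/2$ over it. After each step of $l$, let $k$ follow by the same amount. The lead stays in $[\pi/2,3\pi/4]$, so this extends the pursuit to $k$. Connectedness completes the proof. ∎

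### 6.3 Construction of indistinguishable solutions

*Proof of Theorem 3.3(2).*

*Step 1. Choice of constants.* Choose $\rho_*$ with $\rho_*/2>\max\{E,J_1\langle r\rangle\}+1$. The function $\gamma(\cdot,\rho_*)$ is positive and tends to zero. Hence there is $y_*>|J_0|+1$ such that
$$
\gamma_*:=\gamma(y_*,\rho_*)\le\frac1{2J_1},\qquad \partial_y\gamma(y_*,\rho_*)\ne0 .
$$
Let $Y$ be the smooth local inverse of $\gamma(\cdot,\rho_*)$ with $Y(\gamma_*)=y_*$. Put $\alpha=1-J_1\gamma_*\in[1/2,1)$.

Fix a pursuit of $L$ moves and repeat it indefinitely. By compactness, there is $\delta\in(0,1)$ such that each move satisfies $\phi_k^+-\phi_k>\delta$ and
$$
K_{kl}\sin(s'-s)\ge\delta\qquad\text{when }|s'-\phi_l|\le\delta\text{ and }\phi_k-\delta\le s\le\phi_k^+ .\tag{9}
$$
Let $\nu>0$ be small and let $0<\varepsilon\le\nu^4$. The constants in $O(\cdot)$ below do not depend on $t$, $\nu$ or $\varepsilon$. For small $\nu$, the matrix $W^0$ is invertible.

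*Step 2. Amplitudes as controls.* We look for gains $g_k$ and functions $z_k=e^{a_k+i\varphi_k}$ satisfying
$$
\dot z_k=J_1(g_k-\gamma_*)z_k+\varepsilon\sum_lK_{kl}g_lz_l .\tag{10}
$$
With $w_{kl}=\varepsilon K_{kl}e^{a_l-a_k}$, this is equivalent to
$$
\dot a_k=J_1(g_k-\gamma_*)+\sum_lw_{kl}\,g_l\cos(\varphi_l-\varphi_k),\tag{11}
$$
$$
\dot\varphi_k=\sum_lw_{kl}\,g_l\sin(\varphi_l-\varphi_k).\tag{12}
$$
We will prescribe a smooth function $a$ such that $\dot a,\ddot a=O(\nu)$ and $w=O(\nu^2)$. Then (11) is a linear system for $g$ with matrix $J_1\mathrm{Id}+O(\nu^2)$. It defines $g$ as a smooth function of $(\varphi,w,\dot a)$, and (12) becomes a differential equation for $\varphi$. These equations and their time derivatives give
$$
g_k=\gamma_*+O(\nu),\qquad \dot g_k,\ \dot\varphi_k,\ \ddot\varphi_k=O(\nu).\tag{13}
$$

Define $H>0$ by $\varepsilon e^{2H}=\nu^2$, and put $\tau=H/\nu+1$. Fix a nonnegative mollifier supported in $[-1/2,1/2]$. Let $h(0)=0$, and let $\dot h$ be the convolution of this mollifier with $\nu\mathbf 1_{[1/2,\tau-1/2]}$. Then $h$ rises from $0$ to $H$ on $[0,\tau]$, is flat at both ends, and satisfies $\dot h,\ddot h=O(\nu)$. Since $\dot h=\nu$ on $[1,\tau-1]$,
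$$
\int_0^\tau\varepsilon e^{2h}\,dt\le2\nu^2+\nu/2 .\tag{14}
$$

*Step 3. Execution of the pursuit.* Start with $a=0$ and with $\varphi$ equal to the initial configuration. To execute a move in which $k$ follows $l$, keep $a_j=0$ for $j\ne k,l$, and vary $a_l=-a_k$ in three stages:

- raise it from $0$ to $H$ along $h$;
- hold it at $H$ until $\varphi_k$ reaches $\phi_k^+$;
- lower it to $0$ along the reversed ramp.

This choice meets the requirements of Step 2.

Suppose that, at the start of the move, each $\varphi_j$ is within $\delta/2$ of its value in the pursuit. By (12) and (14), each ramp changes every phase by $O(\nu)$. During the hold, $w_{kl}=\nu^2K_{kl}$, and all other entries of $w$ are
$$O(\varepsilon e^H)=O(\nu\sqrt\varepsilon)=O(\nu^3).$$
As long as $|\varphi_l-\phi_l|\le\delta$, (9) gives
$$
\dot\varphi_k\ge\gamma_*\delta\nu^2/2,\qquad \dot\varphi_j=O(\nu^3)\quad(j\ne k).
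$$
In a time $O(\nu^{-2})$ the other phases move by only $O(\nu)$. For small $\nu$ the condition on $\varphi_l$ therefore persists, and the hold ends within a time $O(\nu^{-2})$.

The complete move thus leaves $\varphi_k$ within $O(\nu)$ of its target, whatever its previous error, and adds $O(\nu)$ to the other errors. Every vertex moves at least once in any $L$ consecutive moves. By induction, all errors between moves are $O(L\nu)$. For small $\nu$ this is less than $\delta/2$, so the construction continues indefinitely.

Each move lasts at least $2\tau$ and at most
$$2\tau+O(\nu^{-2})=O\big(\nu^{-2}\log(1/\varepsilon)\big).$$
We obtain a smooth solution of (10) on $[0,\infty)$, with $\varphi_k\to+\infty$ for all $k$. Over any $2L$ consecutive moves, each $\varphi_k$ increases by at least $4\pi-\delta>3\pi$.

*Step 4. The solutions and their input.* Define
$$
\chi_k=\arcsin\big(\nu e^{a_k-H-\alpha t}\big),\qquad y_k=Y(g_k),
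$$
$$
b_k=i\rho_*e^{i(\varphi_k-\chi_k)},\qquad \tilde b_k=i\rho_*e^{i(\varphi_k+\chi_k)} .
$$
Then $\chi_k,\dot\chi_k,\ddot\chi_k=O(\nu)$. Both responses have modulus $\rho_*$, and $\gamma(y_k,\rho_*)=g_k$. Their difference is
$$b-\tilde b=2\rho_*\nu e^{-H-\alpha t}z.$$
None of its components vanishes, and by (10) it solves $\dot d=Ad$. Hence both $(y,b)$ and $(y,\tilde b)$ solve (1) for the smooth input
$$
I_k=\dot b_k-(Ab)_k,\qquad c_k=\dot y_k+y_k-\sum_lW^0_{kl}\,\Gamma(y_l,\rho_*).
$$
By (13), this input is bounded and satisfies
$$
I_k=\alpha b_k+O(\nu),\qquad \dot I_k=O(\nu),\qquad c_k\ge1-O(\nu).
$$
For small $\nu$ it is admissible. By the choice of $\rho_*$, each $I_k$ is dominant and $|I_k|\ge E$. The arguments of $I_k$, $b_k$ and $\tilde b_k$ all equal $\varphi_k+\pi/2+O(\nu)$.

Fix such a $\nu$ and put $\varepsilon_0=\nu^4$. By Step 3, there is $C$ independent of $\varepsilon$ such that every interval of length $C\log(1/\varepsilon)$ contains $2L$ complete moves. This proves the theorem. ∎

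## 7 An explicit example on the square lattice

In this example the lateral input cancels the grating exactly along every fifth diagonal. The hypercolumns on these diagonals can then hold a response of arbitrary orientation.

*Proof of Proposition 3.5.* Give the vertex $(m,m')$ type $0$, $1$ or $2$ according to whether $m+m'$ is congruent to $0$, $\pm1$ or $\pm2$ modulo $5$. The neighbours of each type are as follows.

| Type | Neighbours |
|---|---|
| 0 | four of type 1 |
| 1 | two of type 0 and two of type 2 |
| 2 | two of type 1 and two of type 2 |

The vertices of type $0$ form $n/5$ diagonals. The two type $0$ neighbours of a type $1$ vertex lie on the same diagonal and have opposite parities of $m$.

Choose $g_+\in(1/J_1,\bar\gamma)$, and then $\rho_0>0$ such that $\gamma>g_+$ on $[0,\rho_0]^2$. By Lemma 4.1, whenever $0<g\le g_+$ and $0\le\rho\le\rho_0$, there is $y>\rho_0$ with $\gamma(y,\rho)=g$.

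In the rest of the proof, subscripts on $g$ and $B$ denote types. Set
$$
\omega_\varepsilon^2=\frac{4\varepsilon^2}{(J_1-4\varepsilon)(J_1+2\varepsilon)},\qquad
\lambda=\Big(\frac{\omega_\varepsilon^2-\omega^2}{1+\omega_\varepsilon^2}\Big)^{1/2},
$$
$$
g_0=\frac1{J_1},\qquad g_1=\frac{1+\lambda}{J_1-4\varepsilon},\qquad g_2=\frac{1-\lambda}{J_1+2\varepsilon}.
$$
For small $\varepsilon$ we have $\omega^2\le4\varepsilon^2/J_1^2\le\omega_\varepsilon^2$. So $\lambda$ is real, $\lambda=O(\varepsilon)$, and all three gains lie in $(0,g_+]$. By construction,
$$
\omega^2+\lambda^2=4\varepsilon^2g_1g_2 .\tag{15}
$$
Put
$$
B_1=-\frac E{4\varepsilon g_1},\qquad B_2=\frac{i\omega-\lambda}{2\varepsilon g_2}\,B_1 .
$$
By (15), $|B_2|^2=(g_1/g_2)|B_1|^2$. Hence $|B_1|,|B_2|\le\rho_0$ if $\kappa$ is small.

Choose an arbitrary angle $\beta_D$ for each diagonal $D$ of type $0$, and define
$$
b_{(m,m')}(t)=
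\begin{cases}
(-1)^m\rho_0\,e^{i\beta_D}&\text{on the diagonal }D,\\
B_j\,e^{i\omega t}&\text{on vertices of type }j=1,2 .
\end{cases}
$$
For each type, choose a constant mean potential greater than $\rho_0$ that produces the prescribed gain. The contributions of the type $0$ vertices cancel in pairs. The second line of (1) therefore reduces to
$$
\begin{aligned}
0&=4\varepsilon g_1B_1+E,\\
i\omega B_1&=(J_1g_1-1)B_1+2\varepsilon g_2B_2+E,\\
i\omega B_2&=\big((J_1+2\varepsilon)g_2-1\big)B_2+2\varepsilon g_1B_1+E .
\end{aligned}
$$
The first equation is the definition of $B_1$. After substituting it, the other two read
$$(i\omega-\lambda)B_1=2\varepsilon g_2B_2,\qquad (i\omega+\lambda)B_2=-2\varepsilon g_1B_1.$$
These follow from the definition of $B_2$ and from (15).

The first line of (1) holds with the constant backgrounds $c_k=y_k-\sum_lW^0_{kl}\Gamma(y_l,|b_l|)$, which depend only on the type of $k$. Since $J_0<0$ and $\Gamma(y_k,|b_k|)>0$, we have $c_k\ge\rho_0-4\varepsilon$. The input is thus admissible when $8\varepsilon<\rho_0$.

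Neither the input nor the output depends on the $n/5$ angles $\beta_D$. Different choices of these angles give solutions whose difference is constant and nonzero. An observer receives the same data from all of them, so it cannot converge to two of them. ∎
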